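\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\eb}{\overline{\epsilon}}
\newcommand{\Lb}{\overline L}
\newcommand{\mb}{\overline m}
\newcommand{\yb}{\overline y}
\newcommand{\UCB}{\overline U}
\newcommand{\LCB}{\underline U}
\newcommand{\Reg}{\mathcal R}
\newcommand{\I}{\mathcal I}
\newcommand{\Gen}{\mathsf{Gen}}

\title{Task Regret in Open-Ended Bayesian Optimization\\ via a Per-Round Charge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In open-ended Bayesian optimization, regret comes both from tasks that are not yet solved and from tasks that are not yet generated. The main theorem of Adachi, Suzuki and Ziomek bounds the total regret of their Generate-Select-Refine (GSR) algorithm by a logarithmic multiple of the single-task bound. We give a short proof of this theorem. Whenever GSR postpones refinement, the task it has just played has a wide confidence interval, so both kinds of regret can be charged to that task. The proof needs no reachability lemma and gives an explicit constant. We also cover every constant batch size, and show that another choice of depth lowers the overhead to $\mathcal O(\sqrt{\log T\log\log T})$.
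\end{abstract}

\section{Introduction}
Bayesian optimization (BO) usually starts from a given objective. Adachi, Suzuki and Ziomek \cite{gsr} let the learner search for the objective as well. Their GSR algorithm keeps a pool of tasks, runs GP-UCB within each, and divides its budget among them optimistically. Once some task is well understood, it moves to the next resolution level and asks a generator for more tasks. Their main result \cite[Theorem~4.6]{gsr} bounds the cost of this search by a logarithmic factor over the regret bound for one task.

The hard part is the generation gap, the distance between the best task in the pool and the best task overall. In \cite{gsr} it is handled through time. A reachability lemma bounds the duration of every level and shows that the durations fit within the horizon, and Cauchy--Schwarz across levels then sums the gap. Selection error and within-task error are summed separately, and the three sums are converted back to the single-task scale.

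We work one round at a time. If GSR is allowed to refine and does not, then the current resolution is at most a constant times the confidence width of the played task. The usual optimism argument already pays for a width of this size. What remains is a single sum, which we compare with the single-task bound by sorting its terms.

\medskip\noindent\textbf{Our contributions.}
\begin{enumerate}
\item We prove the regret theorem with an explicit constant and without using any lemma of \cite{gsr}. Appendices~\ref{app:lemmas} and~\ref{app:a} are a complete replacement for the original proof.
\item The theorem in \cite{gsr} is stated for a constant batch size, while its proof uses one that grows with the depth. Appendix~\ref{app:b} adds a short argument for every constant batch size.
\item We show that the additive logarithm in the bound comes only from the choice of depth.
\end{enumerate}

\subsection{Related Work}
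We know of no proof of the theorem other than the original.
\textbf{The analysis of GSR} \cite{gsr} supplies the envelopes, the separation of the generation gap, and the union bound over batches. Its reachability proof also notes that one narrow envelope triggers refinement; we apply the contrapositive in each round.
\textbf{Optimism over optimizers} extends UCB \cite{auer} to arms that are themselves learning algorithms \cite{cutkosky,dorn}. Our Lemma~\ref{lem:round}(i) is the argument of Dorn et al.\ \cite[Lemma~1]{dorn}, whose pool is fixed.
\textbf{Adaptive discretization} refines a search space when statistical error falls below approximation error \cite{kleinberg,shekhar}. The idea of charging approximation error to the played arm's confidence width comes from the analysis of the zooming algorithm \cite{kleinberg}. We show that GSR permits the same charge, although its tasks have no metric.
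\textbf{Resampling with retained arms} lets each fresh sample succeed with only constant probability, as Ji et al.\ \cite{ji} show for bandits with many optimal arms. Our treatment of constant batches is a high-probability argument based on the same principle.

\section{Problem Setting}\label{sec:setting}
The model is that of \cite{gsr}. We restate everything the proof uses.

\subsection{Tasks and incumbents}
\textbf{Rounds.} Task $i\in\mathbb N$ has an objective $f^{(i)}$ with maximum $f^{\star(i)}$. In round $t\in[T]$ the learner picks $i_t$ from a growing pool $\I_t$ and runs one GP-UCB step on it. Put $N_T:=|\I_T|$ and
\[
s_t:=\#\{\tau\le t:\ i_\tau=i_t\}.
\]
The incumbent $\yb^{(i)}_s$ is the largest noiseless value among the first $s$ evaluations of task $i$.

\medskip\noindent\textbf{Optimization gap.} As in \cite{gsr}, the single-task GP-UCB guarantee \cite{srinivas,chowdhury} is a hypothesis. With probability at least $1-\delta_f$, for all tasks $i$ and all counts $s\ge1$ that they reach,
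\begin{equation}\label{eq:gap}
f^{\star(i)}-\yb^{(i)}_s\le\epsilon^{(i)}_s:=2\sqrt{C_\lambda\beta^{(i)}_s\gamma^{(i)}_s/s}.
\end{equation}
Here $C_\lambda>0$, and the exploration parameter $\beta^{(i)}_s$ and information gain $\gamma^{(i)}_s$ are positive and nondecreasing in $s$. Hence $\eb_s:=\max_{i\in\I_T}\epsilon^{(i)}_s$ satisfies
\begin{equation}\label{eq:mono}
\eb_s\le\sqrt{k/s}\;\eb_k\qquad(1\le s\le k).
\end{equation}

\subsection{Utility feedback}
Each task has a nondecreasing, $L^\star$-Lipschitz utility $u^{(i)}:\mathbb R\to[0,1]$, and the learner knows a bound $\Lb\ge L^\star>0$. Round $t$ earns $u_t:=u^{(i_t)}(\yb^{(i_t)}_{s_t})$ and reveals $\tilde u_t=u_t+\xi_t$. Given everything before this query, $\xi_t$ is centered and sub-Gaussian with a known variance proxy $\sigma_t^2$. For an average of $K_t$ samples, $\sigma_t^2=\sigma_u^2/K_t$.

\medskip\noindent\textbf{Utility intervals.} Put $\phi_t:=\sigma_t\sqrt{2\log(2\pi^2t^2/\delta_u)}$. Let $\underline u_t$ and $\overline u_t$ be $\tilde u_t-\phi_t$ and $\tilde u_t+\phi_t$, clipped to $[0,1]$. We keep the width hypothesis of \cite[Theorem~4.3]{gsr},
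\begin{equation}\label{eq:width}
\overline u_t-\underline u_t\le c_u\Lb\,\epsilon^{(i_t)}_{s_t},
\end{equation}
and write $C_v:=c_u+1$.

\subsection{Regret and achievable resolution}
The value of task $i$ is $U^{(i)}:=u^{(i)}(f^{\star(i)})$. Put $U^\star:=\sup_iU^{(i)}$ and $U_t^{\max}:=\max_{i\in\I_t}U^{(i)}$. The task regret and the single-task bound are
\[
\Reg_T:=\sum_{t=1}^T(U^\star-u_t),\qquad R^\star_T:=L^\star\sum_{s=1}^T\eb_s.
\]
Level $m$ has resolution $2^{-m}$. The maximal depth $\mb$ is an input, fixed before the run. Let $\Lambda_T:=\log(eT)$.

\begin{condition}[Achievable resolution]\label{cond:res}
There are constants $c_\epsilon,c_r$ such that
\[
2^{-\mb}\le c_\epsilon\Lambda_TL^\star\eb_T
\qquad\text{and}\qquad
T\eb_T\le c_r\sum_{s=1}^T\eb_s.
\]
\end{condition}
The first inequality is equivalent to \cite[Condition~2.3]{gsr}. The second is used in \cite{gsr} with $c_r=1$, because $\eb_s$ is taken there to be nonincreasing. For the standard GP-UCB parameters it holds automatically with $c_r=4$ (Appendix~\ref{app:gp}). Together they give
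\begin{equation}\label{eq:cap}
T2^{-\mb}\le c_\epsilon c_r\Lambda_TR^\star_T.
\end{equation}

\section{The GSR Algorithm}
GSR takes a seed task $i_0$, a batch size $J\ge1$ and a constant $c_g>0$. A call $\Gen(a,m,J)$ returns $J$ tasks. The run starts at level $m=0$ with pool $\{i_0\}\cup\Gen(i_0,0,J)$. Each task carries an envelope $[\LCB^{(i)},\UCB^{(i)}]$ of width $w^{(i)}$, which equals $[0,1]$ until the task is first evaluated. Round $t$ has four steps, in which ties may be broken arbitrarily.
\begin{enumerate}
\item \textbf{Select.} Evaluate a task $i_t\in\I_t$ with the largest $\UCB^{(i)}$, and query its utility.
\item \textbf{Update.} Set $\LCB^{(i_t)}\gets\underline u_t$ and $\UCB^{(i_t)}\gets\min\{1,\ \overline u_t+\Lb\epsilon^{(i_t)}_{s_t}\}$.
\item \textbf{Anchor.} Among the tasks in $\I_t$ of width at most $\max\{c_g2^{-m},\ \min_{j\in\I_t}w^{(j)}\}$, let $a_t$ have the largest $\LCB^{(i)}$.
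\item \textbf{Refine.} If $m<\mb$ and $w^{(a_t)}\le c_g2^{-m}$, set $m\gets m+1$ and add $\Gen(a_t,m,J)$ to the pool.
\end{enumerate}

\noindent\textbf{Three kinds of rounds.} Let $m_t$ be the level at the start of round $t$. We call the round \emph{capped} if $m_t=\mb$, \emph{refining} if it raises the level, and \emph{waiting} otherwise.

\section{Theoretical Analysis}
\subsection{Main regret bound}
\textbf{The charge.} Define
\[
\kappa:=\max\Bigl\{\sqrt2\,C_v,\ \frac1{\Lb\,\epsilon_1^{(i_0)}}\Bigr\},\qquad
b_t:=\kappa\Lb\,\eb_{s_t},\qquad
W_T:=\kappa\sqrt{N_T}\,\frac{\Lb}{L^\star}R^\star_T.
\]
The constant $\kappa$ does not depend on $T$ or on the run. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[One round]\label{lem:round}
With probability at least $1-\delta_f-\delta_u$:
\begin{enumerate}
\item[(i)] every round satisfies $U_t^{\max}-u_t\le b_t$;
\item[(ii)] every waiting round satisfies $c_g2^{-m_t}<C_v\Lb\,\eb_{s_t}\le b_t$.
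\end{enumerate}
\end{lemma}

\begin{lemma}[Total charge]\label{lem:sum}
On every run, $\sqrt T\le\sum_{t=1}^Tb_t\le W_T$.
\end{lemma}

\noindent\textbf{The generator.} We use \cite[Condition~4.4]{gsr}, with independent draws within a batch as in that paper.

\begin{condition}[Refinement probability]\label{cond:gen}
There is $\delta_+\in(0,1]$ such that, given the history when a level $m\ge1$ is opened, the $J$ draws are independent and each satisfies $U^\star-U^{(i)}\le2^{-m}$ with probability at least $\delta_+$.
\end{condition}
A batch \emph{fails} if none of its tasks satisfies this inequality. This has conditional probability at most $q:=(1-\delta_+)^J<1$.

\medskip\noindent\textbf{The depth.} In our notation, the depth chosen in \cite[Lemma~4.5]{gsr} is
\begin{equation}\label{eq:depth}
\mb=\max\Bigl\{0,\ \Bigl\lfloor\log_2\frac{c_g}{C_v\Lambda_T\Lb\,\eb_T}\Bigr\rfloor\Bigr\}.
\end{equation}
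It is $\mathcal O(\Lambda_T)$, since \eqref{eq:mono} gives $\Lb\eb_T\ge1/(\kappa\sqrt T)$.

\begin{theorem}[Regret bound; Theorem~4.6 of \cite{gsr}]\label{thm:main}
In the setting of Section~\ref{sec:setting}, assume Conditions~\ref{cond:res} and~\ref{cond:gen}. Let $\delta_-\in(0,1)$, and suppose that either
\begin{enumerate}
\item[(a)] $\mb\,q\le\delta_-$, or
\item[(b)] $J\ge1$ is an arbitrary constant and $\mb$ satisfies \eqref{eq:depth}.
\end{enumerate}
Then, with probability at least $1-(\delta_f+\delta_u+\delta_-)$,
\begin{equation}\label{eq:main}
\Reg_T\le C\Bigl[\Lambda_T+\bigl(1+\sqrt{N_T}\bigr)\frac{\Lb}{L^\star}\Bigr]R^\star_T.
\end{equation}
In case (a) one can take $C=\max\{c_\epsilon c_r,\ (3+1/c_g)\kappa\}$. In case (b), $C$ also depends on $J,\delta_+,\delta_-$, but not on $T$.
\end{theorem}

Case (a) contains the case proved in \cite{gsr}, where $J$ is chosen so that $(\mb+1)q\le\delta_-$. Case (b) is the statement of \cite{gsr} read literally. Each level adds one batch, so $N_T\le1+J(\mb+1)$. With the depth \eqref{eq:depth}, $J=\mathcal O(\log T)$ and $\Lb=\Theta(L^\star)$, the overhead in \eqref{eq:main} is therefore $\mathcal O(\log T)$.

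\begin{proof}[Proof Sketch]
If no batch fails, round $t$ costs at most $b_t+2^{-m_t}$. The terms $2^{-m_t}$ sum to at most $T2^{-\mb}$ over capped rounds, $2$ over refining rounds, and $\sum_tb_t/c_g$ over waiting rounds. Lemma~\ref{lem:sum} and \eqref{eq:cap} then give case (a). In case (b) batches may fail, but long runs of failures near level $\mb$ are unlikely, and levels far below $\mb$ contain few rounds. The full proof is in Appendix~\ref{app:regret}.
\end{proof}

\subsection{Discussion of the theoretical results}
\textbf{Q. Why is reachability unnecessary?} A run that stays at a coarse level is playing tasks with wide envelopes, and Lemma~\ref{lem:sum} limits the total charge of such rounds. It does not matter whether any particular level is reached. The argument holds for every $T\ge1$. It also avoids the logarithmic factor that the sum across levels in \cite{gsr} leaves inside $\tilde{\mathcal O}(\cdot)$.

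\medskip\noindent\textbf{Q. Can the term $\Lambda_T$ be removed?} Yes, by changing the depth. Take $\mb=\lceil\frac12\log_2T\rceil$ and $J=\lceil\delta_+^{-1}\log((\mb+1)/\delta_-)\rceil$. Then $\mb q\le\delta_-$ and $T2^{-\mb}\le\sqrt T\le W_T$. Inequality \eqref{eq:master} below does not use Condition~\ref{cond:res}, and it gives, with the same probability,
\[
\Reg_T\le(4+1/c_g)\,\kappa\sqrt{N_T}\,\frac{\Lb}{L^\star}R^\star_T.
\]
For fixed $\delta_\pm$ and $\Lb=\Theta(L^\star)$, the overhead is $\mathcal O(\sqrt{\log T\log\log T})$. Unlike \eqref{eq:depth}, this depth requires no knowledge of the information gains of future tasks.

\medskip\noindent\textbf{Q. Why does the seed appear in $\kappa$?} The first evaluation of a task can cost up to $1$, however small the gap bounds are. In \cite{gsr} this cost is absorbed into the constant. The second entry of $\kappa$ makes that step explicit.

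\section{Conclusion and Limitations}
The regret theorem for GSR follows from charging each round to the task it plays and sorting the charges. We inherit the assumptions of the original theorem. The generator must succeed with probability bounded below at every level, and \eqref{eq:width} may require many utility samples per round, which the regret does not count. In case (b) the constant is large when $J\delta_+$ is small. We do not claim that the overhead $\sqrt{N_T}$ is optimal.

\begin{thebibliography}{9}
\bibitem{gsr} M.~Adachi, Y.~Suzuki, and J.~Ziomek. Open-ended task discovery via Bayesian optimization. arXiv:2605.07572, 2026.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem{chowdhury} S.~R. Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. In \emph{ICML}, 2017.
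\bibitem{cutkosky} A.~Cutkosky, A.~Das, and M.~Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
\bibitem{dorn} Y.~Dorn, A.~Katrutsa, I.~Latypov, and A.~Soboleva. Functional multi-armed bandit and the best function identification problems. arXiv:2503.00509, 2025.
\bibitem{ji} K.~Ji, Q.~Di, Q.~Zhao, and Q.~Gu. Minimax optimal regret for bandits with multiple optimal arms. arXiv:2612.40129.
\bibitem{kleinberg} R.~Kleinberg, A.~Slivkins, and E.~Upfal. Multi-armed bandits in metric spaces. In \emph{STOC}, 2008.
\bibitem{shekhar} S.~Shekhar and T.~Javidi. Gaussian process bandits with adaptive discretization. arXiv:1712.01447, 2017.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010.
\end{thebibliography}

\appendix

\section{Envelopes and charges}\label{app:lemmas}
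\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
The sub-Gaussian tail bound gives $\Pr(|\xi_t|>\phi_t)\le\delta_u/(\pi^2t^2)$. So, with probability at least $1-\delta_f-\delta_u$, the bound \eqref{eq:gap} holds and $\underline u_t\le u_t\le\overline u_t$ for all $t$. On this event the Lipschitz property gives $U^{(i_t)}\le u_t+\Lb\epsilon^{(i_t)}_{s_t}$. By the update rule and \eqref{eq:width}, a task whose envelope has been updated $s\ge1$ times satisfies
\begin{equation}\label{eq:env}
\LCB^{(i)}\le u^{(i)}(\yb^{(i)}_s),\qquad U^{(i)}\le\UCB^{(i)},\qquad w^{(i)}\le C_v\Lb\,\eb_s.
\end{equation}

(i) Consider the envelopes at the start of round $t$. The selection rule gives $U_t^{\max}\le\UCB^{(i_t)}$. The utility of an incumbent never decreases, so $u_t\ge\LCB^{(i_t)}$. Hence $U_t^{\max}-u_t\le w^{(i_t)}$. If $s_t=1$, this width is $1\le\kappa\Lb\eb_1=b_t$. Otherwise, by \eqref{eq:env} and \eqref{eq:mono}, it is at most $C_v\Lb\eb_{s_t-1}\le\sqrt2\,C_v\Lb\eb_{s_t}\le b_t$.

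(ii) Consider the envelopes after the update in a waiting round. If $w^{(i_t)}\le c_g2^{-m_t}$, the threshold in the anchor step would equal $c_g2^{-m_t}$. The anchor would then pass the test and the round would refine. So $c_g2^{-m_t}<w^{(i_t)}\le C_v\Lb\eb_{s_t}\le b_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
Sort $s_1,\dots,s_T$ as $s_{(1)}\le\dots\le s_{(T)}$. Each task that is played contributes the values $1,2,\dots$ up to its final count, once each. The list therefore skips no positive integer and contains none more than $N_T$ times, so
\[
s_{(k)}\le k\le N_T\,s_{(k)}.
\]
By \eqref{eq:mono}, $\eb_{s_{(k)}}\le\sqrt{N_T}\,\eb_k$. Summing over $k$ gives the upper bound. For the lower bound, \eqref{eq:mono} gives $b_t\ge\kappa\Lb\eb_1/\sqrt{s_t}\ge1/\sqrt T$.
\end{proof}

\section{Regret bounds}\label{app:regret}
\subsection{Proof of Theorem~\ref{thm:main}, case (a)}\label{app:a}
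\begin{proof}
With probability at least $1-\mb q\ge1-\delta_-$, no batch drawn at levels $1,\dots,\mb$ fails. Work on this event and on that of Lemma~\ref{lem:round}. Then $U^\star-U_t^{\max}\le2^{-m_t}$ for all $t$; at level $0$ this holds because values lie in $[0,1]$. By Lemma~\ref{lem:round}(i),
\[
U^\star-u_t\le b_t+2^{-m_t}.
\]
Over capped rounds, the terms $2^{-m_t}$ sum to at most $T2^{-\mb}$. Refining rounds have distinct levels, so their terms sum to at most $2$. In a waiting round, $2^{-m_t}\le b_t/c_g$ by Lemma~\ref{lem:round}(ii). Lemma~\ref{lem:sum} now yields
\begin{equation}\label{eq:master}
\Reg_T\le T2^{-\mb}+2+\Bigl(1+\frac1{c_g}\Bigr)\sum_{t=1}^Tb_t\le T2^{-\mb}+\Bigl(3+\frac1{c_g}\Bigr)W_T.
\end{equation}
Inserting \eqref{eq:cap} gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, case (b)}\label{app:b}
\begin{proof}
\textbf{Step 1: the gap at each level.} Let $\Delta_m\in[0,1]$ be $U^\star$ minus the best value in the pool just after batch $m$ is added, with $\Delta_m:=0$ if that batch is never drawn. Suppose $\Delta_m>2^{\ell-m}$ for an integer $\ell\ge0$. Then $\ell<m$, and batches $m-\ell,\dots,m$ were all drawn and all failed. By successive conditioning, this has probability at most $q^{\ell+1}$.

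Let $k\ge0$ be the least integer with $2q^{k+1}/(1-q)\le\delta_-$. Take $m=\mb-j$ and $\ell=k+\lfloor j/2\rfloor$, and sum the probabilities over $j$. With probability at least $1-\delta_-$,
\[
\Delta_{\mb-j}\le2^{k+3j/2}\,2^{-\mb}\qquad(0\le j\le\mb).
\]
Work on this event and on that of Lemma~\ref{lem:round}.

\medskip\noindent\textbf{Step 2: summing the gaps.} Consider a waiting round at level $\mb-j$, so that $\mb\ge j\ge1$. Lemma~\ref{lem:round}(ii), \eqref{eq:mono} and \eqref{eq:depth} give
\[
c_g2^{j-\mb}<C_v\Lb\,\eb_T\sqrt{T/s_t}\le\frac{c_g2^{-\mb}}{\Lambda_T}\sqrt{T/s_t}.
\]
Thus $s_t<4^{-j}T/\Lambda_T^2$, which holds for at most $N_T4^{-j}T/\Lambda_T^2$ rounds. There are also at most $\mb$ refining rounds and at most $T$ capped rounds. Since $\sum_{j\ge1}2^{-j/2}<3$, Lemmas~\ref{lem:round}(i) and~\ref{lem:sum} give
\[
\Reg_T\le\sum_{t=1}^T(b_t+\Delta_{m_t})\le W_T+\mb+2^k\Bigl(1+\frac{3N_T}{\Lambda_T^2}\Bigr)T2^{-\mb}.
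\]
Here $\mb$ and $N_T\le1+J(\mb+1)$ are $\mathcal O(\Lambda_T)$, with constants depending only on $c_g,\kappa,J$. So $N_T/\Lambda_T^2$ is bounded, and $\mb=\mathcal O(W_T)$ because $\Lambda_T\le2\sqrt T\le2W_T$. Inserting \eqref{eq:cap} gives \eqref{eq:main}.
\end{proof}

\section{Standard GP-UCB parameters}\label{app:gp}
This appendix is not needed for Theorem~\ref{thm:main}. It shows that the second part of Condition~\ref{cond:res} holds for the usual parameters, even when $\eb_s$ is not monotone. For each task, let $\gamma_0=0$ and
\[
\gamma_s=\sup_{x_1,\dots,x_s}\tfrac12\log\det(I+\lambda^{-1}K),\qquad
\sqrt{\beta_s}=B+\sigma\sqrt{2\bigl(\gamma_{s-1}+1+\log(1/\delta)\bigr)},
\]
where $K$ is the kernel matrix of $x_1,\dots,x_s$, and $B,\sigma\ge0$ and $\delta\in(0,1)$ may depend on the task. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence $\gamma_{2s}\le2\gamma_s$.

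If $T/2<s\le T$, then $T\le2s$ and $T-1\le2(s-1)$. So $\gamma_T\le2\gamma_s$ and $\beta_T\le2\beta_s$ for every task, and therefore $\eb_T\le2\eb_s$. There are at least $T/2$ such $s$, which gives $T\eb_T\le4\sum_{s=1}^T\eb_s$.

\end{document}
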